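# Efficient Points in a Normed Space: A Proof by Translation

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Durier–Michelot description, by means of cones, of the strictly efficient, efficient and weakly efficient points with respect to a compact set in a real normed space. As in the original theorem, Brown's property is assumed for the first two kinds of points, and the norm is arbitrary for the third. The proof uses one double inclusion and a small translation.

## INTRODUCTION

Let $A$ be a subset of a real normed space. A point is called efficient when it cannot be moved so as to improve its distances to the points of $A$. Three meanings of "improve" lead to three sets:

(i) the set $c(A)$ of strictly efficient, or minimal, points, studied by Kuhn [8] and by Beauzamy and Maurey [1];

(ii) the set $E(A)$ of efficient points, which are the Pareto optima of location theory;

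(iii) the set $C(A)$ of weakly efficient points, studied by Fejér [6] and by Phelps [12].

For compact $A$, Durier and Michelot [5, Theorem 2.1] described these sets through a family of cones $Q_\delta$. For $c(A)$ and $E(A)$ they assumed a property of the norm due to Brown [2]. Related later work includes [4, 11].

The only proof of the full statement known to us is the original one. Its task is to find one step length, in a direction $\delta$, that suits all points of $A$. To this end it establishes the monotonicity of two families of sets, computes the interior of $Q_{-\delta}$, and reformulates Brown's property [5, Propositions 1.4–1.6]. It then carries out two covering arguments, one for weak inequalities [5, Proposition 1.8] and one for strict inequalities.

Our purpose is to show that these steps can be replaced by a single observation. The set of points closer to $x$ than to $y=x+t\delta$ lies between $x+Q_\delta$ and $y+Q_\delta$. It is therefore enough to slide the vertex of the cone a little from $x$ to $y$. No local step lengths have to be compared, weak and strict inequalities are treated alike, and convexity is used once.

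The ingredients are not new. The nontrivial one of the two inclusions is, after an exchange of $x$ and $y$, the first half of [5, Proposition 1.5], and the second half of that proposition is proved by shifting a single point. Small translations of a cone that misses a compact set are used, for other purposes, in [5, Corollary 2.1 and Lemma 4.2]. In the plane, the double inclusion corresponds to the fact that a bisector lies in a "bent strip" ([7, Theorem 2.1]; see also [9]). Testing a condition at a nearby point is also the idea of Minty's device for variational inequalities [10]; see [3] for vector optimization. Our contribution is to notice that the double inclusion, used at both ends, yields the whole theorem.

Section 1 contains the definitions and two lemmas, and Section 2 the theorem. Section 3, which the proof does not need, examines the assumptions. No result from the literature is used in the proofs.

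## 1. DEFINITIONS AND TWO LEMMAS

### 1.1. *Notations*

Let $X$ be a real normed space with norm $|\cdot|$. We write $\operatorname{int}(D)$ and $\overline D$ for the interior and the closure of $D\subset X$. For $x\ne y$ we consider the open set

$$H(x,y)=\{a\in X : |a-x|<|a-y|\}.$$

### 1.2. *The Three Kinds of Efficiency*

**DEFINITION 1.1.** Let $A\subset X$ be nonempty. A point $x$ belongs to

(i) $c(A)$ if, for every $y\neq x$, some $a\in A$ satisfies $|a-x|<|a-y|$;

(ii) $E(A)$ if, for every $y\ne x$, either some $a\in A$ satisfies $|a-x|<|a-y|$, or all $a\in A$ satisfy $|a-x|\le|a-y|$;

(iii) $C(A)$ if, for every $y\neq x$, some $a\in A$ satisfies $|a-x|\le|a-y|$.

### 1.3. *The Cones*

For $\delta\ne0$ put, as in [5],

$$Q_\delta=\{u\in X : |u-\lambda\delta|>|u| \text{ for all }\lambda>0\},\qquad P_\delta=X\setminus Q_\delta .$$

**LEMMA 1.1.** *Let $x\in X$, $\delta\neq0$, $t>0$ and $y=x+t\delta$. Then*

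$$x+Q_\delta\ \subset\ H(x,y)\ \subset\ y+\operatorname{int}(Q_\delta), \tag{a}$$

$$y+Q_{-\delta}\ \subset\ H(y,x)\ \subset\ x+\operatorname{int}(Q_{-\delta}). \tag{b}$$

*Proof.* The first inclusion of (a) is the definition of $Q_\delta$ with $\lambda=t$. If $a\in H(x,y)$, the convex function $s\mapsto|a-y-s\delta|$ is strictly smaller at $-t$ than at $0$, hence strictly larger at every $\lambda>0$ than at $0$. Thus $H(x,y)\subset y+Q_\delta$, and (a) follows because $H(x,y)$ is open. Statement (b) is (a) applied to $(y,x,-\delta)$. ∎

**DEFINITION 1.2** (Brown [2], in the form given in [5]). Let $\delta\ne0$. The space $X$ has *property* $(B_\delta)$ if, whenever $|u-\delta|\le|u|$, there are $\alpha>0$ and a neighbourhood $W$ of $u$ such that $|w-\alpha\delta|\le|w|$ for all $w\in W$.

We need only the following consequence, which is [5, Proposition 1.7].

**LEMMA 1.2.** *If $X$ has property $(B_\delta)$, then $P_\delta$ is open.*

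*Proof.* Let $|u-\lambda\delta|\le|u|$ with $\lambda>0$. Property $(B_\delta)$ gives a neighbourhood $W$ of $u/\lambda$ contained in $P_\delta$. By homogeneity, the neighbourhood $\lambda W$ of $u$ is also contained in $P_\delta$. ∎

## 2. DESCRIPTION OF THE EFFICIENT POINTS

**THEOREM 2.1** (Durier and Michelot). *Let $A$ be a nonempty compact subset of $X$ and let $x\in X$. When $(B_\delta)$ holds for all $\delta\ne0$,*

(1) *$x\in c(A)$ if and only if $A\cap(x+Q_\delta)\neq\emptyset$ for all $\delta\neq0$;*

(2) *$x\in E(A)$ if and only if, for all $\delta\ne0$, either $A\cap(x+Q_\delta)\ne\emptyset$ or $A\cap(x+\operatorname{int}(Q_{-\delta}))=\emptyset$.*

*For an arbitrary norm,*

(3) *$x\in C(A)$ if and only if $A\cap(x+\overline{P_\delta})\ne\emptyset$ for all $\delta\neq0$.*

*Proof.* Negate both sides of each assertion. In (3), also replace $\delta$ by $-\delta$ and note that the complement of $\overline{P_{-\delta}}$ is $\operatorname{int}(Q_{-\delta})$. We must then show that the two conditions in each row are equivalent:

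| | for some $y\ne x$ | for some $\delta\ne0$ |
|---|---|---|
| (1) | $A$ misses $H(x,y)$ | $A$ misses $x+Q_\delta$ |
| (2) | $A$ misses $H(x,y)$ and meets $H(y,x)$ | $A$ misses $x+Q_\delta$ and meets $x+\operatorname{int}(Q_{-\delta})$ |
| (3) | $A\subset H(y,x)$ | $A\subset x+\operatorname{int}(Q_{-\delta})$ |

Given $y$, take $\delta=y-x$. By Lemma 1.1, $x+Q_\delta\subset H(x,y)$ and $H(y,x)\subset x+\operatorname{int}(Q_{-\delta})$. So in each row the left condition implies the right one.

Given $\delta$, take $y=x+t\delta$ with $t>0$ small. A compact set contained in an open set $x+U$ is at positive distance from its complement, so it is contained in $y+U$ for all small $t$. Together with Lemma 1.1 this gives, for all small $t$:

(i) if $A$ misses $x+Q_\delta$ and $(B_\delta)$ holds, then $A$ misses $y+Q_\delta\supset H(x,y)$ (take $U=P_\delta$, which is open by Lemma 1.2);

(ii) if $K\subset x+\operatorname{int}(Q_{-\delta})$ is compact, then $K\subset y+Q_{-\delta}\subset H(y,x)$ (take $U=\operatorname{int}(Q_{-\delta})$).

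The left condition now follows from (i) in row (1), and from (ii) with $K=A$ in row (3). In row (2), use (i), and (ii) with $K$ a single point of $A\cap(x+\operatorname{int}(Q_{-\delta}))$, taking $t$ small enough for both. ∎

*Remark* 2.1. In a Hilbert space, $x+Q_\delta$ and $y+Q_\delta$ are halfspaces bounded by the hyperplanes orthogonal to $\delta$ through $x$ and through $y$. Inclusion (a) then says that the perpendicular bisector of $[x,y]$ lies between these hyperplanes. The proof uses only this ordering, which holds for every norm.

## 3. THE ROLE OF THE ASSUMPTIONS

Brown's property was used only through the closedness of $Q_\delta$. Lemma 1.1 shows that the two conditions are in fact the same.

**PROPOSITION 3.1.** *Let $\delta\neq0$. The space $X$ has property $(B_\delta)$ if and only if $Q_\delta$ is closed.*

*Proof.* One implication is Lemma 1.2. Suppose that $P_\delta$ is open and that $|u-\delta|\le|u|$. Then $u\in P_\delta$, so $W=\alpha\delta+P_\delta$ is a neighbourhood of $u$ for some small $\alpha>0$. By (a), $W$ misses $H(0,\alpha\delta)$; that is, $|w-\alpha\delta|\le|w|$ for all $w\in W$. ∎

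The same lemma shows what remains of assertion (1) when both compactness and Brown's property are dropped.

**PROPOSITION 3.2.** *For every nonempty subset $A$ of a real normed space,*

$$\bigcap_{\delta\ne0}(A-Q_\delta)\ \subset\ c(A)\ \subset\ \bigcap_{\delta\neq0}\overline{A-Q_\delta},$$

*where $A-Q_\delta=\{a-q : a\in A,\ q\in Q_\delta\}$.*

*Proof.* Note that $z\in A-Q_\delta$ exactly when $A$ meets $z+Q_\delta$. The first inclusion therefore follows from $x+Q_{y-x}\subset H(x,y)$. If $x\in c(A)$, $\delta\ne0$ and $t>0$, then $A$ meets $H(x,x+t\delta)\subset x+t\delta+Q_\delta$. Hence $x+t\delta\in A-Q_\delta$, and we let $t$ tend to $0$. ∎

*Remark* 3.1. Assertion (1) of Theorem 2.1 is thus valid whenever all the sets $A-Q_\delta$ are closed. Compactness of $A$ together with Brown's property is one way to ensure this.

## REFERENCES

1. B. Beauzamy and B. Maurey, Points minimaux et ensembles optimaux dans les espaces de Banach, *J. Funct. Anal.* **24** (1977), 107–139.
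2. A. L. Brown, Best $n$-dimensional approximation to sets of functions, *Proc. London Math. Soc. (3)* **14** (1964), 577–594.
3. G. P. Crespi, I. Ginchev, and M. Rocca, A note on Minty type vector variational inequalities, *RAIRO Oper. Res.* **39** (2005), 253–273.
4. R. Durier, Meilleure approximation en norme vectorielle et théorie de la localisation, *RAIRO Modél. Math. Anal. Numér.* **21** (1987), 605–626.
5. R. Durier and C. Michelot, Sets of efficient points in a normed space, *J. Math. Anal. Appl.* **117** (1986), 506–528.
6. L. Fejér, Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen, *Math. Ann.* **85** (1922), 41–48.
7. T. Jahn and M. Spirova, On bisectors in normed planes, arXiv:1409.1833.
8. H. W. Kuhn, On a pair of dual nonlinear programs, *in* "Nonlinear Programming" (J. Abadie, Ed.), Wiley, New York, 1967.
9. H. Martini and K. J. Swanepoel, The geometry of Minkowski spaces: a survey, Part II, *Expo. Math.* **22** (2004), 93–144.
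10. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
11. M. Ndiaye and C. Michelot, Efficiency in constrained continuous location, *European J. Oper. Res.* **104** (1998), 288–298.
12. R. R. Phelps, Convex sets and nearest points, II, *Proc. Amer. Math. Soc.* **9** (1958), 867–873.
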